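# Consistency and the Resolution Complexity of Dense Random Constraint Satisfaction Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Culberson showed that strongly 3-consistent and weakly 4-consistent random binary CSPs with a fixed domain have exponential resolution complexity when the ratio of constraints to variables is constant. We extend both results to growing ratios. With $n$ variables and at most $\Delta n$ constraints, $\Delta\ge1$, the resolution complexity is with high probability $\exp(\Omega(n/\Delta^{5+\epsilon}))$ and $\exp(\Omega(n/\Delta^{10+\epsilon}))$ respectively. For graph 3-coloring, this extends the range of the lower bound of Beame, Culberson, Mitchell and Moore from $n^{7/6-\epsilon}$ edges to $n^{6/5-\epsilon}$.

A second method reaches the optimal range for restricted refutations. If every clause has at most $n^{\delta}$ positive literals, as in nogood resolution, then strongly $k$-consistent models require size $2^{n^\delta}$ up to $n^{2-2/k-\epsilon}$ constraints, where $\delta>0$ depends on $\epsilon$ and the model. Graph $k$-coloring shows that the exponent $2-2/k$ cannot be raised.

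## 1. Introduction

A random constraint satisfaction problem (CSP) is a useful benchmark only if it cannot be refuted by inspecting a small part of it. The classical models fail this test over much of their parameter space (Achlioptas et al., 1997). Gao and Culberson (2007) showed that the defect can be removed by enforcing consistency. If a model generates only strongly 3-consistent instances, or only weakly 4-consistent ones, then its resolution complexity is exponential however tight the constraints are.

Their theorem assumes that the number of constraints $m$ is a constant multiple of the number of variables $n$. That regime is now well understood. Following Mitchell (2002) and Molloy and Salavatipour (2003), Chan and Molloy (2008) characterized the models that are hard for resolution at every constant ratio. There are also polynomial calculus lower bounds for coloring (Conneryd et al., 2023) and for certain other models (Conneryd, Ghannane, & Pang, 2026).

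Much less is known when $m/n$ grows. The closest work is that of Beame, Culberson, Mitchell, and Moore (2005) on graph $k$-coloring, which is one particular strongly $k$-consistent model. They proved resolution lower bounds of the form $2^{n^\delta}$ for up to $n^{3/2-1/k-\epsilon}$ edges, and stronger bounds for backtracking without learning. To our knowledge, their range for resolution has not been improved. It stops well short of $n^{2-2/k}$ edges, where a $(k+1)$-clique appears. The obstacle is that the size–width relation of Ben-Sasson and Wigderson (2001) turns a width bound $w$ into a size bound $\exp(\Omega(w^2/n))$, which is empty once $w$ falls to $\sqrt n$.

In this paper, we give two ways around this obstacle. The first is a random restriction that fixes many more variables than the width bound. It applies to unrestricted resolution, contains the theorems of Gao and Culberson as the case of constant ratio, and improves the known bound for 3-coloring. The second replaces the fixed restriction by a small set of assignments that changes as we walk through the refutation. It applies to refutations in which few literals of any clause can be falsified by assigning a few neighbors. The table gives the numbers of constraints, up to a factor $n^{\epsilon}$, for which bounds of the form $2^{n^\delta}$ hold.

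| Model | Earlier work | Unrestricted resolution | At most $n^\delta$ positive literals per clause |
|---|---|---|---|
| weakly 4-consistent | $O(n)$ | $n^{11/10}$ | $n^{7/6}$ |
| strongly 3-consistent | $O(n)$ | $n^{6/5}$ | $n^{4/3}$ (optimal for the class) |
| 3-coloring | $n^{7/6}$ | $n^{6/5}$ | $n^{4/3}$ (optimal) |

Section 2 defines the models. Section 3 states the results and explains the ideas behind them. The proofs are in Appendix A.

## 2. Random Models for CSPs

All CSPs in this paper are binary and have a fixed domain $D$ of size $d$. We identify the variables with the vertices of the constraint graph $G$. A *solution on* a set $X$ of variables is an assignment to $X$ that satisfies all constraints inside $X$. We write $e(X)$ for the number of edges inside $X$, and $e(X,Y)$ for the number between disjoint sets $X$ and $Y$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

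**Definition 2.1** (Gao & Culberson, 2007). *Let $\mathcal L$ be a set of relations on $D$. The model $\mathcal B^{d,t}_{n,m}[\mathcal L]$ has constraint graph $G(n,m)$. For each edge, a relation $L\in\mathcal L$ is chosen at random, and $t$ random pairs outside $L$ are declared nogoods.*

Let $\mathcal R$ consist of the relations of compatible pairs that the model can place on an edge, together with their transposes. A *row* is a set $\{y:(x,y)\in R\}$ with $R\in\mathcal R$ and $x\in D$.

**Definition 2.2** (Consistent models). *The model is* strongly $k$-consistent*, where $k\ge3$, if any $k-1$ rows have a common value. It is* weakly 4-consistent *if every row has at least two values and the composition of any three relations of $\mathcal R$ is $D\times D$.*

A star or a path can carry any choice of relations. These conditions therefore hold whenever all instances of the model have the corresponding consistency property, which is the hypothesis of Gao and Culberson.

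If one value belongs to every row, then all instances are satisfiable and there is nothing to prove. We exclude this case. In a strongly $k$-consistent model, any $k-2$ rows then share at least two values, since a unique common value would belong to every row.

We treat both kinds of model together by means of four parameters:

| Model | $a$ | $b$ | $c$ | $f$ |
|---|---|---|---|---|
| strongly $k$-consistent | $k$ | $2$ | $1$ | $k-2$ |
| weakly 4-consistent | $6$ | $5$ | $3$ | $1$ |

In both cases any $f$ rows share at least two values, and

$$a=(b-c)(f+2),\qquad b-c\le c\le b. \tag{2.1}$$

## 3. Consistency and Resolution Complexity at Growing Densities

The *direct encoding* of an instance has a Boolean variable $v{:}x$ for each variable $v$ and value $x$. It has a clause $\bigvee_x v{:}x$ for each $v$, and a clause $\overline{u{:}x}\vee\overline{v{:}y}$ for each nogood. The resolution complexity of the instance is the least number of clauses in a resolution refutation of this formula (Mitchell, 2002). We allow weakening steps.

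Our arguments apply to a wider class of encodings.

**Definition 3.1** (Local encodings). *A CNF formula is a* local encoding *of an instance if*

1. *each literal stands for a statement $v\in A$ with $\emptyset\ne A\subsetneq D$, and its negation stands for $v\notin A$; and*
2. *each clause mentions at most two CSP variables and is true in every solution on them.*

The direct encoding is local, with or without at-most-one clauses. When $d$ is a power of two, so is the *logarithmic encoding*, which has a Boolean variable for each bit of each CSP variable and a clause for each nogood.

**Theorem 3.1.** *Fix $\epsilon>0$. Let $\Delta=\Delta(n)\ge1$ and $m\le\Delta n$. W.h.p., every resolution refutation of every local encoding of $\mathcal B^{d,t}_{n,m}[\mathcal L]$ has size*

1. *$\exp(\Omega(n/\Delta^{5+\epsilon}))$ if the model is strongly 3-consistent;*
2. *$\exp(\Omega(n/\Delta^{10+\epsilon}))$ if the model is weakly 4-consistent.*

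*The implied constants depend only on $d$ and $\epsilon$.*

*Proof.* See Appendix A.2. □

To reach higher densities we distinguish two kinds of literal.

**Definition 3.2** (Flexible literals). *A literal $v\in A$ is* flexible *if $A$ meets the intersection of any $f$ rows.*

**Theorem 3.2.** *Fix $\epsilon>0$. Let $\Delta=\Delta(n)\ge1$ and $m\le\Delta n$. Put*

$$\sigma=\begin{cases}n/\Delta^{k/(k-2)+\epsilon}&\text{for a strongly $k$-consistent model,}\\ n/\Delta^{6+\epsilon}&\text{for a weakly 4-consistent model.}\end{cases}$$

*There is a constant $\gamma>0$, depending only on the model and $\epsilon$, such that the following holds w.h.p. Every resolution refutation of a local encoding of $\mathcal B^{d,t}_{n,m}[\mathcal L]$ in which each clause has at most $\gamma\sigma$ inflexible literals has size at least $2^{\gamma\sigma^{1/5}}$.*

*Proof.* See Appendix A.3. □

Both theorems use only the randomness of the graph. They remain true if the relations are chosen from $\mathcal R$ by an adversary who has seen it.

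We describe the main ideas for strongly 3-consistent models. Sub-instances on fewer than about $n/\Delta^3$ variables are satisfiable, and a refutation must contain a clause of about that width. The size–width relation in effect fixes another $n/\Delta^3$ variables to remove the wide clauses, which gives the exponent 6. For Theorem 3.1 we fix nearly $n/\Delta^2$ variables, no two of them within distance two. A variable next to a fixed one still has two free edges to spend before it can be overconstrained, and such variables are too rare to form large connected sets. The width bound thus survives a restriction that is larger by a factor of about $\Delta$.

For Theorem 3.2 we walk backwards from the empty clause, keeping a solution on a small set of variables that falsifies the current clause, as in the game of Pudlák (2000). We must never enter a wide clause. Each wide clause carries a weight that grows as its variables are assigned, in the manner of Erdős and Selfridge (1973). In every round we make a few literals true so as to satisfy most of the threatening weight. The difficulty is that these protective literals cannot all be remembered. We attach them to a small set of *marked* variables, and forget them when their marks disappear. An isoperimetric argument shows that the marks can be chosen online so that every fully assigned wide clause contains many of them.

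### 3.1 Nogood Resolution and the Logarithmic Encoding

In the direct encoding every negative literal is flexible, because any $f$ rows share two values. An important special case is *nogood resolution* (Mitchell, 2002), which models backtracking with nogood learning. It derives only negative clauses, by resolving $d$ of them against a domain clause. Written as ordinary resolution, it has at most $d$ positive literals in any clause.

If every row has more than $d/2$ values, then the model is strongly 3-consistent and every literal of the logarithmic encoding is flexible. The degree bound models of Gao and Culberson (2007, Section 3.2) have this property. Substituting $\Delta=n^{1-b/a-\epsilon}$ in Theorem 3.2, for small $\epsilon$, gives the following.

**Corollary 3.3.** *For each model below and each $\epsilon>0$, there is a $\delta>0$ such that the stated conclusion holds w.h.p.*

1. *Suppose the model is strongly $k$-consistent and $m\le n^{2-2/k-\epsilon}$, or weakly 4-consistent and $m\le n^{7/6-\epsilon}$. Then every refutation of the direct encoding with at most $n^\delta$ positive literals per clause has size at least $2^{n^\delta}$.*
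2. *Suppose $d$ is a power of two, every row has more than $d/2$ values, and $m\le n^{4/3-\epsilon}$. Then every resolution refutation of the logarithmic encoding has size at least $2^{n^\delta}$.*

### 3.2 Limits to Density and Complexity Tradeoffs

**Proposition 3.4.** *The exponents $2-2/k$ and $4/3$ in Corollary 3.3 cannot be increased.*

*Proof.* If $m/n^{2-2/k}\to\infty$, then $G(n,m)$ contains a $(k+1)$-clique w.h.p. (Erdős & Rényi, 1960). In the strongly $k$-consistent model of $k$-coloring, this clique has a nogood refutation of constant size.

For the second part, divide a domain of size 8 into blocks of sizes 3, 3 and 2, and let two values be compatible when they lie in different blocks. Every row has at least 5 values, and a 4-clique is unsatisfiable. □

## 4. Conclusions and Future Directions

Enforcing consistency keeps random instances hard for resolution well beyond a linear number of constraints. For nogood resolution, we have determined the exponent of the density up to which strong $k$-consistency guarantees hardness.

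We have not determined this exponent for unrestricted refutations of the direct encoding. For strongly 3-consistent models, it lies between $6/5$ and $4/3$. Our second method stops at positive literals because one assignment can falsify a positive literal on every neighbor of the assigned variable. We also do not know whether $7/6$ is optimal for weakly 4-consistent models, or whether $\sigma^{1/5}$ in Theorem 3.2 can be replaced by $\sigma$.

## Appendix A: Proofs of the Theorems

Increasing $\Delta$ by a constant factor affects only the constants in the theorems. We therefore assume throughout that $\Delta$ exceeds a sufficiently large constant depending on the model and $\epsilon$. Any $j$ given pairs are all edges of $G(n,m)$ with probability at most $p^j$, where $p=3\Delta/n$.

### A.1 Reducible Pieces and Sparse Subgraphs

**Definition A.1** (Reducible pieces). *Let $Z$ and $X$ be disjoint sets of variables, and count degrees in the graph induced on $Z\cup X$. A* reducible piece of $Z$ over $X$ *is*

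1. *for a strongly $k$-consistent model, a vertex of $Z$ of degree at most $k-1$;*
2. *for a weakly 4-consistent model, a vertex of $Z$ of degree at most one, or two adjacent vertices of $Z$ of degree two.*

By Definition 2.2, if $Q$ is a reducible piece, then every solution on $(Z\cup X)\setminus Q$ extends to $Q$. Define

$$\phi(Z,X)=a|Z|-b\,e(Z)-c\,e(Z,X).$$

**Lemma A.1.** *At least $\phi(Z,X)/a$ vertices of $Z$ belong to reducible pieces over $X$.*

*Proof.* In the strongly $k$-consistent case, $\phi(Z,X)=\sum_{v\in Z}(k-\deg v)$, and the claim follows.

In the other case, give a vertex of $Z$ with $x$ neighbors in $Z$ and $y$ in $X$ the charge $6-5x/2-3y$. The charges sum to $\phi(Z,X)$. A vertex of degree two has charge $x/2$. Let it pass $1/2$ to each neighbor in $Z$ whose degree is not two. It is then left with charge at most one, and with none unless it is in a reducible pair. Any other vertex $v$ ends with at most $6-2\deg v$. So only vertices of reducible pieces have positive charge, and each has at most 6. □

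Call $G$ *$(\sigma,\eta)$-sparse* if $b\,e(X)\le(a-2\eta)|X|$ whenever $|X|\le\sigma$.

**Lemma A.2.** *For every $\epsilon>0$ there is an $\eta>0$ such that $G$ is w.h.p. $(\sigma,\eta)$-sparse with $\sigma=n/\Delta^{a/(a-b)+\epsilon}$.*

*Proof.* Choose $\eta$ so that $\rho=(a-2\eta)/b$ satisfies $\rho>1$ and $\rho/(\rho-1)<a/(a-b)+\epsilon$. The probability that some set of size $s\le\sigma$ spans at least $\rho s$ edges is at most

$$\Big(\frac{en}{s}\Big)^s\Big(\frac{5s\Delta}{n}\Big)^{\rho s}=\Big(O(\Delta^{-\epsilon'})\,(s/\sigma)^{\rho-1}\Big)^s$$

for some $\epsilon'>0$. This is at most $2^{-s}$. For fixed $s$ it tends to zero, because $\max(\Delta,\sigma)\to\infty$. Hence the sum over $s$ tends to zero. □

### A.2 Proof of Theorem 3.1

We follow the usual plan of removing wide clauses by a restriction and then finding a wide clause that survives (Beame, Karp, Pitassi, & Saks, 1998). What is new is the choice of restriction and the proof that it preserves hardness.

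In this subsection $(a,b,c)$ is $(3,2,1)$ or $(6,5,3)$. Thus $a-b=1$, and the exponent to be proved is $2+b+c+\epsilon$. We may assume $\Delta^{2+b+c+\epsilon}\le n$. Put

$$\xi=\Delta^{-1-\epsilon/8},\qquad \sigma=\frac{\xi^bn}{\Delta},\qquad J=\Big\lfloor\frac{\xi^cn}{\Delta}\Big\rfloor,\qquad s_0=\Big\lfloor\frac{\ln n}{100\ln\Delta}\Big\rfloor .$$

Then $\sigma\ge n^{3/8}$, and $\sigma$ has the form required by Lemma A.2. Fix $\nu>0$ with $(1+\epsilon/8)(1-\nu)>1$, and let $w=\nu\sigma/(6a)$.

Call a vertex *ineligible* if it is within distance $c$ of a vertex of degree above $80\Delta$, or within distance $s_0$ of a cycle of length at most $s_0$. An eligible vertex has at most $\Lambda=(81\Delta)^{c+1}$ vertices within distance $c+1$.

**Lemma A.3.** *W.h.p. at most $w/2$ vertices are ineligible.*

*Proof.* Short cycles can exist only if $s_0\ge3$. The expected number of vertices near them is then at most $(3\Delta)^{2s_0+2}\le n^{0.06}$, so w.h.p. there are at most $w/4$.

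A given set of $s$ vertices meets $j\ge20s(\Delta+\ln(n/s))$ edges with probability at most $(3es\Delta/j)^j\le e^{-j/2}$. Summing over all nonempty sets gives at most $\sum_{s\le n}(s/(en))^{9s}=o(1)$. So suppose that no set meets this many edges.

The set $H$ of vertices of degree above $80\Delta$ meets at least $40\Delta|H|$ edges, whence $|H|\le ne^{-\Delta}$. Also, for $x\ge ne^{-\Delta}$, a set of at most $x$ vertices meets at most $40\Delta x$ edges. Therefore at most $(41\Delta)^cne^{-\Delta}\le w/4$ vertices are within distance $c$ of $H$. □

Draw $J$ independent uniform pairs $(u_i,x_i)$ of a variable and a value. Fix $u_i=x_i$ if $u_i$ is eligible and is at distance more than $c+1$ from every eligible variable drawn earlier. Let $P_0$ be the set of drawn variables, $P$ the set of fixed variables, and $\pi$ the assignment to $P$. Since $P$ spans no edge, $\pi$ is a solution on $P$.

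**Lemma A.4.** *With probability $1-o(1)$ over the graph and the draws, every nonempty set $Z$ disjoint from $P$ with $|Z|\le\sigma$ satisfies:*

1. *$Z$ has a reducible piece over $P$;*
2. *if $|Z|\ge\sigma/2$, then $\phi(Z,P)\ge\nu|Z|$.*

*Proof.* The set $P_0$ is independent of the graph. Consider sets $Z$ of size $s$ with at least $x$ internal edges and at least $y$ edges to $P_0\setminus Z$. Using $s^j/j!\le e^s$, their expected number is at most

$$\Big(\frac{en}{s}\Big)^s\frac{(s^2p/2)^x}{x!}\,\frac{(sJp)^y}{y!}\;\le\;\big(e^3\Delta\xi^{-b}\big)^s\,(s/\sigma)^{x-s}\,(3\xi)^{bx+cy}.$$

Call $Z$ *dense* if $\phi(Z,P)<\nu|Z|$ and either $e(Z)\ge|Z|$ or $|Z|\ge\sigma/2$. For a dense set of size $s\le\sigma$, we may take $x$ and $y$ with $bx+cy\ge(a-\nu)s$ and $(s/\sigma)^{x-s}\le2^s$. At most $2^j$ pairs $(x,y)$ have $bx+cy=j$. So a dense set of size $s$ exists with probability at most

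$$2\big(2e^3\,6^a\,\Delta\xi^{1-\nu}\big)^s\le2\Delta^{-\epsilon's}$$

for some $\epsilon'>0$. The sum over $s>s_0$ is $O(n^{-\epsilon'/100})$. Thus w.h.p. no set with $s_0<|Z|\le\sigma$ is dense. This proves the second statement.

For the first, suppose that $Z$ has no reducible piece. Passing to a component, we may take $Z$ to be connected. We claim that it contains a cycle.

In the strongly 3-consistent case, each vertex has at most one neighbor in $P$. Each vertex of $Z$ therefore has at least two neighbors in $Z$, and the claim follows.

In the weakly 4-consistent case, suppose $Z$ induces a tree, and attach a new leaf for each edge from $Z$ to $P$. The resulting tree has no other leaves and no adjacent vertices of degree two. It has two leaves at distance at most four. Indeed, either it is a path of length two, or we can root it and take two leaves below a deepest vertex of degree at least three. Distinct vertices of $P$ are farther apart than this, so some vertex of $P$ lies on a cycle of length at most four. This is impossible if $s_0\ge4$. If $s_0<4$, then $\Delta\ge n^{1/400}$, and the expected number of such cycles through $P_0$ is $O(J\Delta^4/n)=O((\xi\Delta)^3)=o(1)$. So the claim holds w.h.p.

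By the claim and Lemma A.1, $Z$ is dense, and so $|Z|\le s_0$. All its neighbors are then within distance $s_0$ of a cycle of length at most $s_0$. Hence $e(Z,P)=0$, and Lemma A.1 gives $b\,e(Z)\ge a|Z|$. This contradicts Lemma A.2. □

**Lemma A.5.** *Fix a graph with at most $w/2$ ineligible vertices. A clause that mentions at least $w$ CSP variables has no literal made true by $\pi$ with probability at most $2\exp(-Jw/(4dn))$.*

*Proof.* Let $T$ be the set of eligible variables of the clause, so that $|T|\ge w/2$. Say that an eligible draw *covers* the vertices within distance $c+1$ of it. The numbers of vertices of $T$ covered by the individual draws are independent, lie in $[0,\Lambda]$, and have mean at most $|T|\Lambda/n$. Moreover, $J\Lambda/n=O((\xi\Delta)^c)\le1/12$. By the Chernoff bound, more than half of $T$ is covered with probability at most

$$2^{-|T|/(2\Lambda)}\le2^{-3Jw/n}.$$

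As long as at most half of $T$ is covered, the next draw fixes a variable of $T$ and satisfies the clause with probability at least $w/(4dn)$. The lemma follows by adding the two failure probabilities. □

**Proof of Theorem 3.1.** By Markov's inequality, w.h.p. the graph satisfies Lemma A.3, and the conclusions of Lemma A.4 hold with probability at least $1/2$ over the draws. Suppose a refutation has fewer than $\frac14\exp(Jw/(4dn))$ clauses. By Lemma A.5, we can choose the draws so that Lemma A.4 holds and $\pi$ satisfies every clause of the refutation that mentions at least $w$ variables.

For a clause $C$, let $\mu(C)$ be the least size of a set $Z$ disjoint from $P$ with the following property: every total assignment that extends $\pi$ and is a solution on $Z\cup P$ satisfies $C$. Initial clauses have $\mu\le2$. The value of $\mu$ at a conclusion is at most the sum of its values at the premises. By Lemma A.4(1) and induction, $\pi$ extends to any $\sigma$ further variables, so the empty clause has $\mu>\sigma$. Hence some clause $C$ has $\sigma/2<\mu(C)\le\sigma$. In particular, $\pi$ does not satisfy $C$.

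Let $Z$ attain $\mu(C)$, and let $Q$ be a reducible piece of $Z$. By minimality, some assignment extends $\pi$, falsifies $C$, and is a solution on $(Z\setminus Q)\cup P$. It can be changed on $Q$ into a solution on $Z\cup P$. So $C$ mentions a variable of $Q$.

The reducible pieces through one variable contain at most three vertices in all. By Lemmas A.1 and A.4(2), $C$ mentions at least $\nu|Z|/(3a)\ge w$ variables, a contradiction. Finally,

$$Jw/n=\Omega(\xi^{b+c}n/\Delta^2)=\Omega(n/\Delta^{2+b+c+\epsilon}),$$

since $b+c\le8$. □

### A.3 Proof of Theorem 3.2

By Lemma A.2 we may assume that $G$ is $(\sigma,\eta)$-sparse. The rest of the argument is deterministic. We may also assume that $\sigma$ is larger than a suitable constant, since the theorem is otherwise trivial for small $\gamma$.

We first need two closure operations, of the kind used by Shelah and Spencer (1988) and Hrushovski (1993). Put

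$$\psi(X)=a|X|-b\,e(X),\qquad \psi^*(X)=\psi(X)-\eta|X|,\qquad\kappa=\lceil a/\eta\rceil .$$

Both functions are submodular, and $\psi^*(X)\ge\eta|X|$ for $|X|\le\sigma$.

**Definition A.2** (Closed sets). *Consider only sets of size at most $\sigma$. A set is* closed *if every proper superset has larger $\psi$. Let $\mathrm{cl}(A)$ be a largest set among the supersets of $A$ that minimize $\psi$. Define* strongly closed *sets and $\mathrm{cl}^*(A)$ in the same way using $\psi^*$.*

Clearly $\mathrm{cl}(A)$ is closed, $\mathrm{cl}^*(A)$ and $\emptyset$ are strongly closed, and strongly closed sets are closed.

**Lemma A.6.**

1. *We have $|\mathrm{cl}^*(A)|\le\kappa|A|$. If $X$ is strongly closed, then $|\mathrm{cl}(X\cup A)\setminus X|\le\kappa|A|$.*
2. *If $Y\supseteq A$ is closed and $|Y\cup\mathrm{cl}(A)|\le\sigma$, then $\mathrm{cl}(A)\subseteq Y$. The same holds for strongly closed $Y$ and $\mathrm{cl}^*$.*
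3. *A solution on a closed set extends to every superset of size at most $\sigma$.*

*Proof.* We have $\eta|\mathrm{cl}^*(A)|\le\psi^*(A)\le a|A|$. For $X'=\mathrm{cl}(X\cup A)$, we have $\eta|X'\setminus X|\le\psi(X')-\psi(X)\le a|A|$. This proves (1).

For (2), let $X=\mathrm{cl}(A)$. Then $\psi(X\cup Y)\le\psi(Y)+\psi(X)-\psi(X\cap Y)\le\psi(Y)$, so $X\cup Y=Y$. The argument for $\psi^*$ is identical.

For (3), let $X$ be closed, and let $Z$ be nonempty and disjoint from $X$ with $|X\cup Z|\le\sigma$. Then $\phi(Z,X)\ge\psi(X\cup Z)-\psi(X)>0$. Remove a reducible piece and use induction. □

A literal on $v$ is *void* if it is false in every solution on $\mathrm{cl}(\{v\})$. It is *usable* if it is flexible and not void.

**Lemma A.7.** *Let $X$ be closed, let $\ell$ be a usable literal on $v\notin X$, and let $Y\supseteq X\cup\{v\}$ have size at most $\sigma/2$. Every solution on $X$ extends to a solution on $Y$ in which $\ell$ is true.*

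*Proof.* Repeatedly remove reducible pieces of $Y\setminus(X\cup\{v\})$ over $X\cup\{v\}$, and let $Z$ be what remains. It suffices to find the extension on $X\cup Z\cup\{v\}$. Put $x=e(\{v\},X)$, $y=e(\{v\},Z)$ and $z=e(Z,X)$.

If $x+y\le f$, extend to $X\cup Z$ by Lemma A.6(3), and then to $v$ by flexibility.

Suppose $x+y\ge f+1$. Lemma A.1 gives $a|Z|-b\,e(Z)\le c(y+z)$. Since $X$ is closed, (2.1) yields

$$0<\psi(X\cup Z\cup\{v\})-\psi(X)\le a+c(y+z)-b(x+y+z)\le(b-c)(1-x-z).$$

Hence $x=z=0$, and no edge joins $X$ to $Z\cup\{v\}$. Take a solution on $\mathrm{cl}(\{v\})$ satisfying $\ell$, extend it to $Z$, and restrict it to $Z\cup\{v\}$. Combine this with the given solution on $X$. □

The next lemma will choose the marks. Its second conclusion resembles the sunflower closures of monotone circuit complexity (Razborov, 1985; Alon & Boppana, 1987). Those arguments add up an error over all closure steps. We minimize a boundary instead, so that the number of steps plays no role.

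**Lemma A.8.** *Let $\mathcal T$ be a family of at most $S$ subsets of a finite set, each of size $w$. Let $h\le w/4$ be an integer with $S(h+1)e^{-h/4}<1$. There is a nonempty family $\mathcal A$, closed under taking subsets, such that for every $A\in\mathcal A$:*

1. *$|T\setminus A|\ge h$ for all $T\in\mathcal T$;*
2. *at most $1+4h|A|/w$ elements $v$ have $A\cup\{v\}\notin\mathcal A$.*

*Proof.* Let $\lambda$ be the distribution of a random set that contains each element independently with probability $q=2h/w$. For an upward closed family $\mathcal U$, define

$$\partial\mathcal U=\sum_{R\in\mathcal U}\lambda(R)\,\big|\{v\in R:R\setminus\{v\}\notin\mathcal U\}\big| .$$

Let $\mathcal U_0$ consist of the sets that meet every $T\in\mathcal T$ in at least $h$ elements. A random set meets a given $T$ in at most $h$ elements with probability at most $e^{-h/4}$. A pair $(R,v)$ contributes to $\partial\mathcal U_0$ only if $v\in R\cap T$ and $|R\cap T|=h$ for some $T$. Hence

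$$\lambda(\mathcal U_0)-\partial\mathcal U_0\ge1-S(h+1)e^{-h/4}>0 .$$

Choose an upward closed $\mathcal U\subseteq\mathcal U_0$ that maximizes $\lambda(\mathcal U)-\partial\mathcal U$. It is nonempty. Let $\mathcal A$ consist of the sets disjoint from some member of $\mathcal U$. Statement (1) is immediate.

For (2), let $\mathcal F$ be the nonempty family of members of $\mathcal U$ disjoint from $A$. Suppose $j$ elements $v$ have $A\cup\{v\}\notin\mathcal A$. Every $R\in\mathcal F$ contains all of them, and removing any one of them takes $R$ out of $\mathcal U$.

The family $\mathcal U\setminus\mathcal F$ is upward closed. Passing to it removes at least $j\lambda(\mathcal F)$ from the boundary. Every new boundary pair has the form $(R\cup\{v\},v)$ with $R\in\mathcal F$ and $v\in A$, so these pairs add at most $2q|A|\lambda(\mathcal F)$. By maximality, $j-1-2q|A|\le0$. □

Now suppose that a refutation as in the theorem has $S<2^{\gamma\sigma^{1/5}}$ clauses. Define

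$$w=\Big\lfloor\frac{\sigma}{20\kappa}\Big\rfloor,\qquad L=\lceil\log_2(4S)\rceil,\qquad g=272\kappa L,\qquad B=2^{d+7}g^2,$$

$$r=2\kappa B,\qquad h=2rL,\qquad K=gr/8=17\kappa h .$$

Then $KB=O(L^5)$. If $\gamma$ is small enough, we have

$$(K+8g+1)B\le w\qquad\text{and}\qquad\gamma\sigma\le w. \tag{A.1}$$

All sets of variables used below have size at most $\sigma/2$, so Lemmas A.6 and A.7 apply to them.

From each clause of the refutation that has usable literals on at least $w$ variables, select $w$ usable literals on distinct variables. Call the selected set a *target*. The variable sets of the targets satisfy the hypotheses of Lemma A.8. Let $\mathcal A$ be the resulting family.

**Definition A.3** (Chains). *A* chain *over a strongly closed set $X$ is a sequence of usable literals on variables $v_1,\dots,v_j$ such that $v_i\notin\mathrm{cl}(X\cup\{v_1,\dots,v_{i-1}\})$ for every $i$. Its* span *is $\mathrm{cl}(X\cup\{v_1,\dots,v_j\})$. It* misses *a target if they have no literal in common.*

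We use only chains of length at most $B$ over sets of size at most $4\kappa w$. By repeated use of Lemma A.7, every solution on $X$ extends to a solution on the span that makes the whole chain true.

**Lemma A.9.** *Give the targets nonnegative weights of total at most $4S$, and let $|A|\le4w-8gB$. There are a strongly closed $X\supseteq A$ with $|X|\le4\kappa w$ and a chain $\Pi$ over $X$ of length at most $B/2$ with the following property. For each $v\notin X$, the targets that mention $v$ and are missed by $\Pi$ have total weight at most $S/g$.*

*Proof.* Let $X=\mathrm{cl}^*(A)$ and $\theta=S/(16g^2)$. Build a chain greedily. While the missed targets mentioning some variable outside the span weigh more than $\theta$, append the literal on that variable that occurs in the greatest weight of them. Each step reduces the missed weight by at least $\theta/2^d$. So there are at most $2^{d+2}S/\theta=B/2$ steps.

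If the chain has the required property, stop. Otherwise call the attempt a failure, and call all the targets it misses *settled*. Add the variables of the chain to $A$, and start again with an empty chain. The new set $X$ contains the old span.

After $j$ failures, the settled targets mentioning any given variable outside $X$ weigh at most $j\theta$. For $j\le8g$ this is at most $S/(2g)$. Each of the first $8g$ failures therefore settles new targets of weight more than $S/(2g)$. As the total weight is at most $4S$, there are fewer than $8g$ failures. The final set $A$ has size at most $4w$. □

**Lemma A.10.** *Suppose that in each round $i=0,1,\dots$ we are given a set $A_i$ of at most $3w$ variables, which may depend on all earlier choices. Starting from $X_0=\emptyset$, we can choose a strongly closed set $X_{i+1}\supseteq A_i$ of size at most $4\kappa w$ and a solution $\alpha_{i+1}$ on it such that:*

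1. *$\alpha_{i+1}$ agrees with $\alpha_i$ on $X_i\cap X_{i+1}$;*
2. *every target whose variables all lie in $X_{i+1}$ has a literal true under $\alpha_{i+1}$.*

*Proof.* We also maintain a chain $\Pi_i$ over $X_i$ and a set of *marks* $M_i\subseteq X_i$, both empty for $i=0$. In round $i$ the chain $\Pi_i$ will be extended to a chain $\Gamma_i$. For a mark $v$, let $\beta(v)$ be the round in which it most recently became a mark. Define the weight of a target $T$ by

$$\omega_i(T)=(1+1/r)^{\,|\{v\in M_i\,:\ T\text{ mentions }v,\ \Gamma_{\beta(v)}\text{ misses }T\}|}.$$

We preserve three invariants:

- (I) $X_i\setminus M_i\in\mathcal A$ and $|M_i|\le K$.
- (II) For every $v\in M_i$, all literals of $\Gamma_{\beta(v)}$ have their variables in $X_i$ and are true under $\alpha_i$.
- (III) $\sum_T\omega_i(T)\le4S$.

They hold for $i=0$. Round $i$ has four steps.

*Choosing the variables.* Let $A$ consist of $A_i$, the variables of $\Pi_i$, and the variables of $\Gamma_{\beta(v)}$ for all $v\in M_i$. By (A.1), $|A|\le4w-8gB$. Apply Lemma A.9 with the weights $\omega_i$ to obtain $X_{i+1}$ and $\Pi_{i+1}$.

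*Choosing the marks.* Let $M_{i+1}$ be a minimal subset of $(M_i\cap X_{i+1})\cup(X_{i+1}\setminus X_i)$ such that $X_{i+1}\setminus M_{i+1}\in\mathcal A$. Such a subset exists by (I). By minimality and Lemma A.8(2), $|M_{i+1}|\le1+16\kappa h\le K$. So (I) is preserved. Let $N=M_{i+1}\setminus X_i$ be the set of new marks.

*Completing the chain.* Start from $\Pi_i$. Call a target *exposed* if the current chain misses it and it mentions at least $r/2$ variables of $N$ outside the current span. While exposed targets exist, some literal on a variable of $N$ outside the span belongs to a fraction at least $r/(2^{d+1}K)=4/(2^dg)$ of them. Append that literal.

No target becomes exposed in this process, so it stops after at most $2^dgL\le B/2$ steps. Let $\Gamma_i$ be the resulting chain. Its span has at most $\kappa B=r/2$ variables outside $X_i$. A target missed by $\Gamma_i$ thus mentions at most $r$ new marks, and consequently

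$$\omega_{i+1}(T)\le e\,\omega_i(T)\qquad\text{for every target }T. \tag{A.2}$$

*Choosing the values.* Extend $\alpha_i$ to the span of $\Gamma_i$ so that the chain is true. Extend further to include $X_{i+1}$, and let $\alpha_{i+1}$ be the restriction to $X_{i+1}$. Statement (1) holds. The variables of $\Gamma_i$, and those of the chains of the old marks, lie in $X_{i+1}$. So (II) is preserved.

We now verify (III). Start with weight one on every target, and introduce the factors belonging to the marks of $M_{i+1}$ one mark at a time, in order of $\beta$. After the marks with $\beta=0$, the total is at most $eS$ by (A.2).

Consider a mark $v$ with $\beta(v)=j\ge1$. Every mark introduced before it belongs to $M_{j+1}$, with the same value of $\beta$. The weights reached so far are therefore at most $\omega_{j+1}\le e^2\omega_{j-1}$. We have $v\notin X_j$, and $\Gamma_j$ contains $\Pi_j$, which was obtained from Lemma A.9 with the weights $\omega_{j-1}$. Hence introducing $v$ raises the total by at most $e^2S/(gr)$. It follows that

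$$\sum_T\omega_{i+1}(T)\le eS+K\,\frac{e^2S}{gr}=\Big(e+\frac{e^2}{8}\Big)S\le4S .$$

It remains to prove (2). Suppose all variables of $T$ lie in $X_{i+1}$. By (I) and Lemma A.8(1), $T$ mentions at least $h$ marks. If the chains of all these marks missed $T$, then

$$\omega_{i+1}(T)\ge(1+1/r)^{2rL}\ge2^{2L}>4S,$$

contrary to (III). So one of the chains contains a literal of $T$, and this literal is true by (II). □

**Proof of Theorem 3.2.** For a clause obtained by resolution, call the CSP variable underlying the resolved Boolean variable its *pivot*. We use Lemma A.10 to construct clauses $C_1,C_2,\dots$ of the refutation, each a premise of the one before. We require that $X_i$ contain the pivot of $C_i$, if there is one. We also require that every non-void literal of $C_i$ have its variable in $X_i$ and be false under $\alpha_i$.

Let $C_1$ be the empty clause, and let $A_0$ consist of its pivot.

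Suppose $C_i$ has been chosen. It is not an initial clause. For if it were, we could extend $\alpha_i$ to a closed set containing its variables. This solution would falsify the void literals as well as the others, contrary to Definition 3.1.

So $C_i$ has a premise $C_{i+1}$ whose non-void literals are all false under $\alpha_i$. In a resolution step we take the premise whose resolved literal is false, and in a weakening step we take the only premise.

By Lemma A.10(2), $C_{i+1}$ contains no target. Its usable literals thus involve fewer than $w$ variables. By hypothesis it has at most $\gamma\sigma\le w$ inflexible literals. Let $A_i$ consist of its pivot and the variables of its non-void literals. Then $|A_i|\le3w$, and Lemma A.10 provides $X_{i+1}$ and $\alpha_{i+1}$ as required.

This gives an infinite descending sequence of clauses in a finite refutation, which is impossible. Hence $S\ge2^{\gamma\sigma^{1/5}}$. □

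## References

Achlioptas, D., Kirousis, L., Kranakis, E., Krizanc, D., Molloy, M., & Stamatiou, Y. (1997). Random constraint satisfaction: A more accurate picture. In *Proceedings of CP 1997*.

Alon, N., & Boppana, R. (1987). The monotone circuit complexity of Boolean functions. *Combinatorica, 7*, 1–22.

Beame, P., Culberson, J., Mitchell, D., & Moore, C. (2005). The resolution complexity of random graph $k$-colorability. *Discrete Applied Mathematics, 153*, 25–47.

Beame, P., Karp, R., Pitassi, T., & Saks, M. (1998). On the complexity of unsatisfiability proofs for random $k$-CNF formulas. In *Proceedings of STOC 1998*.

Ben-Sasson, E., & Wigderson, A. (2001). Short proofs are narrow—resolution made simple. *Journal of the ACM, 48*, 149–169.

Chan, S. O., & Molloy, M. (2008). A dichotomy theorem for the resolution complexity of random constraint satisfaction problems. In *Proceedings of FOCS 2008*, 634–643.

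Conneryd, J., de Rezende, S. F., Nordström, J., Pang, S., & Risse, K. (2023). Graph colouring is hard on average for polynomial calculus and Nullstellensatz. In *Proceedings of FOCS 2023*. arXiv:2503.17022.

Conneryd, J., Ghannane, Y., & Pang, S. (2026). Lower bounds for CSP hierarchies through ideal reduction. In *Proceedings of SODA 2026*. arXiv:2511.17272.

Erdős, P., & Rényi, A. (1960). On the evolution of random graphs. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences, 5*, 17–61.

Erdős, P., & Selfridge, J. L. (1973). On a combinatorial game. *Journal of Combinatorial Theory, Series A, 14*, 298–301.

Gao, Y., & Culberson, J. (2007). Consistency and random constraint satisfaction models. *Journal of Artificial Intelligence Research, 28*, 517–557. arXiv:1110.2204.

Hrushovski, E. (1993). A new strongly minimal set. *Annals of Pure and Applied Logic, 62*, 147–166.

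Mitchell, D. (2002). Resolution complexity of random constraints. In *Proceedings of CP 2002*.

Molloy, M., & Salavatipour, M. (2003). The resolution complexity of random constraint satisfaction problems. In *Proceedings of FOCS 2003*.

Pudlák, P. (2000). Proofs as games. *American Mathematical Monthly, 107*, 541–550.

Razborov, A. A. (1985). Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR, 281*, 798–801.

Shelah, S., & Spencer, J. (1988). Zero-one laws for sparse random graphs. *Journal of the American Mathematical Society, 1*, 97–115.
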